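# Sharp Generic Bounds on the Deadbeat Horizon and the Preview of Affine Linear Parameter-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadbeat Robust Model Predictive Control for linear parameter-varying (LPV) systems assumes that the nominal model can be steered to the origin in a few steps along the previewed parameter sequence. This paper asks how many steps, and how much preview, this takes. It treats unconstrained models with $n$ states, $m<n$ inputs, and $p\ge1$ parameters that enter both system matrices affinely. If $p<m$, almost every model is controllable in $M^\star=\lceil n/(m-p)\rceil$ steps along every parameter sequence. Moreover, a receding-horizon rule that sees $N^\star=\lceil(2n+p-1)/(2m-p)\rceil$ exact parameter values reaches the origin, from every state, as early as a controller that knows the whole future. For any parameter set with nonempty interior, each statement fails on an open set of models if its number is lowered by one. On a further open set, no controller with $N^\star-2$ previewed values is time-optimal. If $p\ge m$, an open set of models has no finite deadbeat horizon.

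**Index Terms.** Model Predictive Control, linear parameter-varying systems, deadbeat control, preview, generic controllability

## I. Introduction

Deadbeat Robust Model Predictive Control (DRMPC) plans to cancel each disturbance in finitely many steps, which removes the need for a robust invariant terminal set [1]. Schildbach and Abbas [2] have extended it to linear parameter-varying (LPV) systems whose nominal parameter values are known in advance. They assume that the controllability matrix along these values reaches full rank within $n$ steps, and they compute the deadbeat gains from the values on that entire window.

This leaves two design quantities undetermined. The first is the deadbeat horizon. A generic time-invariant system needs $\lceil n/m\rceil$ steps, but an LPV design must serve a continuum of parameter sequences, and the rank may drop on some of them. The second is the preview. It is not evident that the controller must see the whole deadbeat window in order to cancel a disturbance as early as possible.

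Several related results are known. For finitely many parameter values, controllability along all sequences is decidable [3]; see [4] for the related case of data losses. LPV realization theory provides some good scheduling signal rather than all of them [5]. Fixed-time stabilization of switched systems is characterized in [6], and look-ahead is studied in [7], [8]. Closest to the present work are the theorems of Gauthier and Kupka [9] and, in discrete time, of Ammar and Vivalda [10]. They show that smooth nonlinear systems with more outputs than inputs are generically observable for every input. The condition $p<m$ below is the dual of theirs. Their genericity refers to function spaces, however, so it does not cover the finite-dimensional class of affine models, and they do not consider preview. To the author's knowledge, the two formulas below are new.

For unconstrained affine models with $m<n$ and exact preview, this paper proves the following.

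1. If $p<m$, almost every model has a deadbeat horizon of at most $M^\star=\lceil n/(m-p)\rceil$, whatever the parameter set (Theorem 7).
2. If $p<m$, a preview of $N^\star=\lceil(2n+p-1)/(2m-p)\rceil$ values suffices for time-optimal deadbeat control of almost every model (Theorem 9). For compact parameter sets, it also yields uniformly bounded linear deadbeat gains (Corollary 10).
3. The condition $p<m$ and the number $M^\star$ are sharp (Theorem 11).
4. The number $N^\star$ is sharp for the receding-horizon rule, and sharp to within one step among all controllers (Theorem 13).

For large $n$, the time-invariant value $n/m$ thus becomes $n/(m-p)$ for the horizon and $n/(m-p/2)$ for the preview. In this worst-case sense, a parameter costs one input in horizon and half an input in preview.

## II. Background

### A. Terminology and Notation

The $i$-th entry of a vector $v$ is $v[i]$, and $e_i$ is the $i$-th unit vector. Transposes are taken without complex conjugation. For $\theta\in\mathbb C^p$, let $\hat\theta\triangleq(1,\theta)\in\mathbb C^{p+1}$.

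A property holds for **almost every** point of $\mathbb R^\nu$ if it holds outside the zero set of a nonzero polynomial. A point of $\mathbb C^\nu$ is **generic** if its coordinates are algebraically independent over $\mathbb Q$.

The following consequence of quantifier elimination is used. Suppose a property is expressed by finitely many rational polynomial equations, Boolean operations, and quantifiers over $\mathbb C$. If it holds at generic points, it holds for almost every real point.

### B. Control System

Consider the model

$$
x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k,\qquad
A(\theta)=\bar A+\sum_{i=1}^p\theta[i]A^{(i)},\quad
B(\theta)=\bar B+\sum_{i=1}^p\theta[i]B^{(i)}, \tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $\theta_k\in\Theta\subseteq\mathbb R^p$. This is the nominal model of [2], in which $x_0$ stands for a single disturbance to be cancelled. As in the construction of the deadbeat gains there, no state or input constraints are imposed.

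The **system** $S$ is identified with its $\nu=(p+1)n(n+m)$ coefficients. A **schedule** is any sequence $\theta_0,\theta_1,\dots$ of parameter values.

**Assumption 1 (dimensions and parameter set).** (a) $p\ge1$ and $1\le m<n$. (b) The origin is an interior point of $\Theta$.

Any parameter set with nonempty interior satisfies (b) after a translation.

For a given schedule, put $\Phi(t,s)\triangleq A(\theta_{t-1})\cdots A(\theta_s)$ and

$$
\mathcal P(s,t)\triangleq\bigl[\Phi(t,s+1)B(\theta_s)\;\big|\;\cdots\;\big|\;B(\theta_{t-1})\bigr],\qquad
\mathcal Z(s,t)\triangleq\{z\mid z^\top\mathcal P(s,t)=0\}.
$$

The window $[s,t)$ is **controllable** if $\mathcal Z(s,t)=\{0\}$. A state $x_s$ can be steered to $x_t=0$ if and only if

$$
z^\top\Phi(t,s)x_s=0\qquad\forall z\in\mathcal Z(s,t). \tag{2}
$$

### C. Deadbeat Horizon and Preview

**Definition 2 (deadbeat horizon).** $M(S,\Theta)$ is the smallest $M$ such that $[0,M)$ is controllable for every schedule in $\Theta$. It is $\infty$ if there is no such $M$.

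**Definition 3 (preview and time-optimality).** A controller has **preview** $N\ge1$ if $u_k$ depends only on $x_0,\dots,x_k$ and $\theta_0,\dots,\theta_{k+N-1}$. Let $T$ be the least time at which $x_0$ can be steered to the origin when the whole schedule is known. The controller is **time-optimal** if, for every $x_0$ and every schedule in $\Theta$, it achieves $x_k=0$ for all $k\ge T$.

**Definition 4 (receding-horizon deadbeat rule).** In step $k$, test whether $x_k$ can be steered to the origin within $N$ steps. While the test fails, apply an arbitrary *idle input*. At the first success, apply a shortest steering sequence, followed by zero inputs.

This rule has preview $N$. For $p<m$, define

$$
M^\star\triangleq\left\lceil\frac n{m-p}\right\rceil,\qquad
N^\star\triangleq\left\lceil\frac{2n+p-1}{2m-p}\right\rceil. \tag{3}
$$

Then $N^\star\le M^\star\le n$, because $(2m-p)M^\star\ge 2n+pM^\star$.

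## III. The Generic Deadbeat Horizon

### A. A Counting Lemma

A complex system $S$ is equivalent to the linear map

$$
L_S:\mathbb C^{p+1}\otimes\mathbb C^n\to\mathbb C^n\times\mathbb C^m,\qquad
L_S(\hat\theta\otimes z)=\bigl(A(\theta)^\top z,\;B(\theta)^\top z\bigr).
$$

An uncontrollable window prescribes $L_S$ on certain tensors. These prescriptions need not be independent, because the same coefficients act in every step. The following notion keeps track of this.

**Definition 5 (pattern).** A **pattern** consists of a finite-dimensional complex vector space $V$, a subspace $Y\subseteq\mathbb C^{p+1}\otimes V$, and a linear map $\varphi:Y\to V$. Write

$$
r\triangleq\dim Y,\qquad\delta\triangleq\dim V-r.
$$

The pattern is **defined over** a field $F\subseteq\mathbb C$ if, in some basis of $V$, a basis of $Y$ and its image under $\varphi$ have coordinates in $F$. A **realization** in $S$ is a linear map $\iota:V\to\mathbb C^n$ such that $\mathrm{id}\otimes\iota$ is injective on $Y$ and

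$$
L_S\bigl((\mathrm{id}\otimes\iota)y\bigr)=\bigl(\iota\varphi(y),\,0\bigr)\qquad\forall y\in Y. \tag{4}
$$

The map $\iota$ itself may have a kernel. Dividing $V$ by a subspace $R\subseteq\ker\iota$ gives another realized pattern. It has the same $r$, by the injectivity requirement, and its $\delta$ is smaller by $\dim R$. Its field of definition is obtained by adjoining the coordinates of a basis of $R$.

**Lemma 6 (counting).** Let $S$ be generic. Let a pattern be defined over a field $F$ of transcendence degree at most $f$, and let $\iota$ realize it in $S$. Suppose that the images of some $F$-rational vectors of $V$ have coordinates of transcendence degree at least $g$ over $\mathbb Q(S)$. Then

$$
mr+g\le f+\delta n. \tag{5}
$$

***Proof:*** Adjoin the $(r+\delta)n$ entries of $\iota$ to $F$, and call the result $F'$. By (4) and injectivity, the coefficients of $S$ satisfy $(n+m)r$ independent linear equations over $F'$. Hence

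$$
\nu+g\le\operatorname{trdeg}F'(S)\le f+(r+\delta)n+\nu-(n+m)r.\qquad\square
$$

### B. The Horizon Bound

**Theorem 7 (generic deadbeat horizon).** Let $p<m$. For generic $S$, and hence for almost every real $S$, the window $[0,M^\star)$ is controllable for every schedule in $\mathbb C^p$. In particular, $M(S,\Theta)\le M^\star$ for every $\Theta$.

***Proof:*** Let $S$ be generic and $M=M^\star$. Suppose that $0\ne a_0\in\mathcal Z(0,M)$ for some schedule. With $\eta_j\triangleq\theta_{M-1-j}$, there are vectors $a_1,\dots,a_M$ such that

$$
L_S(\hat\eta_j\otimes a_j)=(a_{j+1},0),\qquad 0\le j<M.
$$

Multiply them all by a number that is transcendental over the data at hand. Then Lemma 6 applies with $g=1$.

Suppose first that $a_0,\dots,a_{M-1}$ are linearly independent. Let $V$ have formal copies of $a_0,\dots,a_M$ as a basis. Let $Y$ be spanned by the tensors $\hat\eta_j\otimes a_j$, and let $\varphi$ send each of them to $a_{j+1}$. Here $r=M$, $\delta=1$, and $f=pM$. So (5) gives $(m-p)M\le n-1$, contradicting (3).

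Otherwise, let $j\ge1$ be the first index with $a_j\in V\triangleq\operatorname{span}\{a_0,\dots,a_{j-1}\}$. The first $j$ equations give a pattern with $r=j$ and $\delta=0$. It is defined by $j$ parameter values and the $j$ coordinates of $a_j$, so $f=(p+1)j$. Now (5) gives $mj+1\le(p+1)j$, contradicting $p<m$. $\square$

For such a system,

$$
A(\theta)^\top z=0\ \text{ and }\ B(\theta)^\top z=0\quad\Longrightarrow\quad z=0, \tag{6}
$$

since otherwise no window ending in $\theta$ would be controllable.

Because $M^\star\le n$, Theorem 7 shows that the controllability assumption of [2] holds automatically for almost every system with $p<m$.

## IV. The Generic Preview

### A. Overlapping Windows

A window shorter than $M^\star$ can be uncontrollable. The next lemma says that two consecutive windows of length at least $N^\star$ can only be uncontrollable for the same reason. Its proof separates steps that impose new equations on $S$ from steps that are forced by earlier ones. This bookkeeping is borrowed from the analysis of words in random permutations and matrices [11], [12].

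**Lemma 8 (overlapping windows).** Let $p<m$. For almost every $S$, every $N\ge N^\star$, and every schedule,

$$
\mathcal Z(0,N)\neq\{0\}\quad\Longrightarrow\quad A(\theta_N)^\top\mathcal Z(1,N+1)\subseteq\mathcal Z(0,N). \tag{7}
$$

***Proof:*** By Theorem 7, only finitely many $N$ matter. It therefore suffices to treat one $N$ and a generic $S$, with complex schedules. By (3),

$$
2mN\ge2n+(N+1)p-1,\qquad\text{and hence}\qquad mN\ge n+p. \tag{8}
$$

Suppose that (7) fails, and put $\eta_j\triangleq\theta_{N-j}$. Then there are two chains

$$
\begin{aligned}
L_S(\hat\eta_j\otimes a_j)&=(a_{j+1},0),&&0\le j\le N-1,\\
L_S(\hat\eta_j\otimes b_j)&=(b_{j+1},0),&&1\le j\le N,
\end{aligned}\tag{9}
$$

with $a_1$ and $b_1$ linearly independent. Let $Z_0\triangleq\operatorname{span}\{a_0\}$ and $Z_j\triangleq\operatorname{span}\{a_j,b_j\}$. By (6), $Z_1,\dots,Z_N$ are planes.

*Step 1: the $2N$ tensors in (9) are dependent.* Otherwise, formal copies of the $2N+2$ vectors give a realized pattern with $r=2N$, $\delta=2$, and $f=(N+1)p$. Scaling the two chains by independent transcendentals gives $g=2$. Then (5) contradicts (8).

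Hence there is a smallest $j\in\{1,\dots,N\}$ for which the sum $\sum_{i\le j}\hat\eta_i\otimes Z_i$ is not direct.

From now on, discard the equation of step $N$ in (9). Replace $(a_i,b_i)$ by $(\alpha a_i,\beta b_i+\gamma a_i)$, where $\alpha,\beta,\gamma$ are algebraically independent over all previous data. This preserves the remaining equations and the spaces $Z_i$. It allows $g=3$ in every later use of Lemma 6.

Let $V_i$ be a formal copy of $Z_i$, with the chain vectors as its basis, and set

$$
V=V_0\oplus\dots\oplus V_j,\qquad Y=\bigoplus_{i<j}\hat\eta_i\otimes V_i.
$$

With $\varphi$ given by (9), this is a realized pattern with $r=2j-1$ and $\delta=2$. By the choice of $j$, there are $v_i\in V_i$ with $v_j\ne0$ and

$$
\sum_{i\le j}\hat\eta_i\otimes\iota v_i=0. \tag{10}
$$

Normalize one coordinate of $v_j$ to $1$. Let $I\triangleq\{i<j\mid v_i\ne0\}$. This set is nonempty, because $\iota v_j\neq0$.

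*Step 2: $\eta_i=\eta_j$ for all $i\in I$.* For $j=1$, this follows directly from (10). Let $j\ge2$, and suppose that $\eta_i[l]\ne\eta_j[l]$ for some $i\in I$ and some $l$. By (10), the two independent vectors $\sum_i v_i$ and $\sum_i\eta_i[l]v_i$ lie in $\ker\iota$.

Dividing by them gives a pattern with $\delta=0$ and $f=(j+1)p+2j$. Thus

$$
m(2j-1)+3\le(j+1)p+2j.
$$

This is impossible, since $m\ge p+1$ and $2j-1\ge j+1$.

*Step 3: continuation with one relation.* Divide $V$ by $\sum_i v_i\in\ker\iota$, so that $\delta=1$. The steps $i=j,\dots,N-1$ are now added one at a time. Before step $i$, the following hold:

- $Y$ has a basis of tensors $\hat\eta_l\otimes v$ with $l<i$. Their second factors span a subspace $P$, so $\dim P\le r$.
- $V=P+W$, where $W$ is a plane with $\iota W=Z_i$, and $\dim V=r+1$.

Initially, $W$ is the image of $V_j$.

Put $Y'\triangleq Y+\hat\eta_i\otimes W$. If $\mathrm{id}\otimes\iota$ is not injective on $Y'$, *stop*. Otherwise, extend the basis of $Y$ to a basis of $Y'$ by $d$ tensors from $\hat\eta_i\otimes W$, chosen over the current field with $\eta_i$ adjoined. Add $d$ new basis vectors to $V$ as their images under $\varphi$, and extend $\iota$ by (4). The new $P$ is $P+W$, and the new $W$ is $\varphi(\hat\eta_i\otimes W)$. Both properties are preserved.

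In each completed step, either $d=2$, or $d=1$ and $\eta_i$ repeats an earlier value. To see this, suppose that $\hat\eta_i\otimes v\in Y$ for some nonzero $v\in W$. Then $v\in P\cap W$, while

$$
\dim(P\cap W)=\dim P+2-(r+1)\le1.
$$

Hence $d=1$ and $\dim P=r$. The second factors of the basis of $Y$ are therefore independent. Expanding $v$ in them and comparing coefficients gives $\eta_i=\eta_l$ for some $l<i$.

*Step 4: the final count.* Let $q$ be the number of completed steps that raised $r$ by two, including the steps $1,\dots,j-1$. Let $\mu=|I|\ge1$.

New parameter values occur only in step $0$ and in these $q$ steps. By Step 2, $\mu$ of those steps share one value, so there are at most $q+2-\mu$ distinct values. The relation $\sum_i v_i$ has at most $1+\sum_{i\in I}\dim V_i\le1+\mu+q$ free coordinates. The field of definition therefore has transcendence degree at most

$$
p(q+2-\mu)+1+\mu+q\le(p+1)(q+1)+1.
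$$

If all steps up to $N-1$ were completed, then $r=N+q$ and $\delta=1$. Lemma 6 gives

$$
m(N+q)+3\le(p+1)(q+1)+1+n.
$$

Hence $mN\le n+p-1$, contradicting (8).

If the construction stopped, then $\ker\iota\ne\{0\}$. Divide $V$ by one kernel vector, which has $r$ free coordinates after normalization. Now $\delta=0$, and Lemma 6 gives

$$
(m-1)r+3\le(p+1)(q+1)+1.
$$

But $r\ge2q+1$, so $(m-1)r\ge p(2q+1)\ge(p+1)(q+1)-1$. This is again a contradiction. $\square$

### B. Time-Optimal Deadbeat Control

**Theorem 9 (generic preview).** Let $p<m$. For almost every $S$, every $\Theta$, and every $N\ge N^\star$, the rule of Definition 4 is time-optimal, whatever its idle inputs are.

***Proof:*** Let $S$ satisfy Theorem 7 and Lemma 8. If the windows $[s,s+N)$ are uncontrollable for $s=0,\dots,k$, then

$$
\mathcal Z(k,k+N)=\mathcal Z(0,k+N). \tag{11}
$$

This is trivial for $k=0$. For $k\ge1$, let $z\in\mathcal Z(k,k+N)$. By (7) and induction, $A(\theta_{k+N-1})^\top z\in\mathcal Z(0,k+N-1)$. Together with $B(\theta_{k+N-1})^\top z=0$, this gives $z\in\mathcal Z(0,k+N)$. The reverse inclusion is immediate.

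Suppose that the test fails in steps $0,\dots,k$. By (2) and (11), some $z\in\mathcal Z(0,k+N)$ satisfies

$$
0\ne z^\top\Phi(k+N,k)x_k=z^\top\Phi(k+N,0)x_0.
$$

Thus $T\ge k+N+1$. Since $T\le M^\star$, the test eventually succeeds. If it first succeeds in step $k+1$, the origin is reached by time $k+1+N\le T$. If it succeeds in step $0$, the rule is optimal by construction. $\square$

For constraint tightening, the policy must also be linear in the disturbance and have bounded gains.

**Corollary 10 (deadbeat policy with short preview).** Let $p<m$. For almost every $S$ and every compact $\Theta$, there are gains $K_0,\dots,K_{M^\star-1}$ with the following properties:

(a) $K_j$ depends only on $\theta_0,\dots,\theta_{j+N^\star-1}$.

(b) The inputs $u_j=K_jx_0$ give $x_{M^\star}=0$ for every $x_0$ and every schedule.

(c) The gains are bounded uniformly over all schedules.

***Proof:*** By (11) and Theorem 7, every schedule has a controllable window $[k,k+N^\star)$ with $0\le k\le M^\star-N^\star$. By compactness, there is $\sigma>0$ such that, for every schedule, the $n$-th singular value of one of these matrices $\mathcal P(k,k+N^\star)$ is at least $\sigma$.

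Apply zero inputs until the first such $k$. Then apply the sequence $-\mathcal P(k,k+N^\star)^\dagger\,\Phi(k+N^\star,0)x_0$, followed by zeros. $\square$

Each disturbance is to be treated with the gains of the schedule that starts at its own arrival time. By superposition, the state and input deviations are then at most a constant times the disturbance bound, uniformly over all schedules.

## V. Sharpness Analysis

The lower bounds use the implicit function theorem in the following form. Suppose that polynomial equations in $S$ and some further unknowns have a solution at which the Jacobian with respect to those unknowns is onto. Then every nearby system has a nearby solution.

### A. Test Systems

Fix $N\ge1$ with $c\triangleq mN-n+1\ge1$. Let $c_1,\dots,c_{m-1}\in\{0,\dots,N\}$ have sum $c$.

Take $m$ delay lines, numbered $0,\dots,m-1$. Line $0$ has length $N+1$, and line $i\ge1$ has length $N-c_i$. The total length is $n$. Write $x[i,j]$ for the $j$-th state of line $i$ and $x[i,0]\triangleq u[i]$ for its input, so that $x^+[i,j]=x[i,j-1]$.

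For $i\ge1$ and $0\le s<N$, choose a sum $J_{i,s}$ of variables $\theta_t[l]$ whose time indices satisfy

$$
s\le t\le\min\{s+N-c_i,\;N-1\}. \tag{12}
$$

Unspecified sums are zero. For each term $\theta_t[l]$ of $J_{i,s}$, add $\theta[l]\,x[i,t-s]$ to $x^+[0,t+2]$. The result is a system of the form (1).

Let $y_k=e^\top x_k$ be the last state of line $0$. Following the delays from $x_0=0$ gives

$$
y_N=\sum_{i\ge1,\,s}J_{i,s}\,u_s[i],\qquad
y_{N+1}=u_0[0]+\sum_{i\ge1,\,s}J^+_{i,s}\,u_{s+1}[i], \tag{13}
$$

where $J^+_{i,s}$ is $J_{i,s}$ with all time indices raised by one. For $i\ge1$, the input $u_s[i]$ has left its line by time $N$ if and only if $s<c_i$. It has left by time $N+1$ if and only if $s\le c_i$.

### B. The Deadbeat Horizon

**Theorem 11 (sharpness of the horizon).** Let Assumption 1 hold.

(a) If $p<m$, then $M(S,\Theta)=M^\star$ on a nonempty open set of systems.

(b) If $p\ge m$, then $M(S,\Theta)=\infty$ on a nonempty open set of systems.

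(c) Let $p<m$, and let $m-p$ be divisible by a power of two that exceeds $p$. Then, for almost every $S$, $M(S,\Theta)=M^\star$ whenever $\Theta$ contains a sufficiently large ball about the origin.

***Proof:*** (a) Let $N=M^\star-1$, so that $c\le pN$. If $c\le0$, then $\mathcal P(0,N)$ has fewer than $n$ columns, and Theorem 7 finishes the proof.

Otherwise, distribute $c$ over $c_1,\dots,c_p$, and set $J_{i,s}=\theta_s[i]$ for $s<c_i$. The equation $z^\top\mathcal P(0,N)=0$ holds at $z=e$ and the zero schedule.

Let an input sequence $u$ be orthogonal to the range of the Jacobian. Varying $z$ gives $\mathcal P(0,N)u=0$. Hence only the entries $u_s[i]$ with $i\ge1$ and $s<c_i$ can be nonzero. Varying the schedule gives $\sum J_{i,s}u_s[i]=0$ as a linear form, so $u=0$.

The Jacobian is therefore onto, and all nearby systems have an uncontrollable window of length $N$ in $\Theta$. Removing the exceptional set of Theorem 7 leaves the required open set.

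(b) Take $A(\theta)=\operatorname{diag}(1,\dots,n)$, and let the first row of $B(\theta)$ be $(\theta[1],\dots,\theta[m])$. The left eigenvector $z=e_1$ depends smoothly on the system and on $\theta$. The map $\theta\mapsto B(\theta)^\top z$ vanishes at $0$ and has rank $m$ there. Every nearby system thus has a constant schedule with an uncontrollable nonzero eigenvalue.

(c) The argument is a parity count of the kind used for real pole placement [13]. Let $M=M^\star-1$. Restrict $z$ to a subspace of dimension $(m-p)M+1\le n$, and regard the reversed schedule $\hat\eta_1,\dots,\hat\eta_M$ as homogeneous coordinates.

The equations $z^\top\mathcal P(0,M)=0$ then describe the zeros of a section of a sum of line bundles over $\mathbb{RP}^{(m-p)M}\times(\mathbb{RP}^p)^M$. Its top Stiefel–Whitney class is $\prod_{j=1}^M(h_0+h_1+\dots+h_j)^m$, where $h_0,\dots,h_M$ generate the mod 2 cohomology of the factors. Extracting $h_M^p,h_{M-1}^p,\dots,h_1^p$ in turn gives the coefficient

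$$
\prod_{k=1}^M\binom{k(m-p)+p}{p}.
$$

This number is odd by Lucas' theorem, because $k(m-p)$ and $p$ have no binary digit $1$ in the same position. A bundle with nonzero top Stiefel–Whitney class has no nowhere vanishing section [14]. So every real system has a real projective solution.

An arbitrarily small linear change of the homogeneous parameter makes all first coordinates of this solution nonzero, and it changes $S$ arbitrarily little. The systems without an uncontrollable window of length $M$ in $\mathbb R^p$ thus form a semialgebraic set with empty interior. Such a set lies in the zero set of a nonzero polynomial. Theorem 7 gives the matching upper bound. $\square$

Part (c) applies, for instance, to one parameter and any odd $m\ge3$.

### C. The Preview

**Lemma 12 (very short preview).** Under Assumption 1, there is a nonempty open set of systems for which no controller with preview $N<n/m$ is time-optimal.

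***Proof:*** It suffices to take $N=\lceil n/m\rceil-1$. Choose an invertible $\bar A$ and a matrix $\bar B$ such that $[\bar B,\dots,\bar A^{N-1}\bar B]$ has full column rank and $[\bar B,\dots,\bar A^N\bar B]$ has rank $n$.

Among the vectors orthogonal to $\bar A\bar B,\dots,\bar A^{N-1}\bar B$, there are independent $w_0,\dots,w_m$ with $\bar B^\top w_0=0$ and $\bar B^\top w_j=e_j$. Choose $B^{(1)}$ such that $B^{(1)\top}w_{j-1}=-e_j$ for $1\le j\le m$ and $B^{(1)\top}w_m=0$. Set all remaining coefficients to zero.

For the schedule $\theta_0=\dots=\theta_{N-1}=0$, $\theta_N=\tau e_1$, the vector $\sum_j\tau^jw_j$ lies in $\mathcal Z(1,N+1)$. Take $m+1$ distinct small values of $\tau$. For each of them, $[0,N+1)$ is controllable, so $T\le N+1$.

By (2), reaching the origin by time $N+1$ on all these schedules imposes $m+1$ independent linear conditions on $x_1$. This persists for nearby systems, since $\mathcal P(1,N+1)$ has full column rank. The input $u_0$ is common to the schedules and has only $m$ entries. As $\bar A$ is invertible, the conditions cannot be met for every $x_0$. $\square$

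**Theorem 13 (sharpness of the preview).** Let Assumption 1 hold, and let $p<m$.

(a) On a nonempty open set of systems, the rule of Definition 4 with zero idle input is not time-optimal for any $N<N^\star$.

(b) On a nonempty open set of systems, no controller with preview $N\le N^\star-2$ is time-optimal.

***Proof:*** By Lemma 12, it may be assumed that $c\ge1$ for the largest $N$ in question. Then $N\ge2$, because $m<n$.

(a) Let $N=N^\star-1$. By (3), $2c\le(N+1)p$. Consider the equations

$$
z^\top\mathcal P(0,N)=0,\qquad z'^\top\mathcal P(1,N+1)=0
$$

at $z=z'=e$ and the zero schedule. As in Theorem 11(a), the Jacobian is onto if the $2c$ forms $J_{i,s}$, $J^+_{i,s}$ with $s<c_i$ are independent.

If $c\le p\lceil N/2\rceil$, distribute $c$ over $c_1,\dots,c_p\le\lceil N/2\rceil$, and take $J_{i,s}=\theta_{2s}[i]$ for $s<c_i$.

Otherwise, $N$ is even and $0<c-pN/2\le p/2$. Start from the same choice with $c_1=\dots=c_p=N/2$. For each of $c-pN/2$ disjoint pairs $(i,i')$ in $\{1,\dots,p\}$, raise $c_i$ by one and set

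$$
J_{i,N/2}=\theta_{N-1}[i'],\qquad J_{i',N/2-1}=\theta_{N-2}[i']+\theta_{N-1}[i].
$$

The $2(N+1)$ forms of such a pair span all variables $\theta_t[i]$ and $\theta_t[i']$ with $0\le t\le N$, so they are independent. All these choices satisfy (12).

Let $x_0$ be the unit vector at position $[0,1]$, and let $u_0$ be the unit input of line $0$. For the test system, $[0,N+1)$ is controllable and

$$
z^\top\Phi(N,0)x_0=z'^\top\Phi(N+1,1)x_1=1.
$$

For nearby systems and their nearby solutions, it follows that $T\le N+1$ and that the test in step $0$ fails for every horizon up to $N$. It also follows that the idle input $u_0$ makes $x_{N+1}=0$ impossible.

Finally, choose a constant $K$ with $Kx_0=u_0$. The change $A(\theta)\mapsto A(\theta)+B(\theta)K$ is a linear automorphism of $\mathbb R^\nu$. It preserves the state trajectories and turns this idle input into zero.

(b) Let $N=N^\star-2$. By (3),

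$$
2c\le Np-2(m-p). \tag{14}
$$

*The system.* By (14), $c\le(p-1)\lceil N/2\rceil+\lfloor N/2\rfloor-1$. Hence $c$ can be distributed as follows: $0\le c_1\le\lfloor N/2\rfloor-1$; $1\le c_i\le\lceil N/2\rceil$ on a set $R\subseteq\{2,\dots,p\}$ of size $\min\{c,p-1\}$; and $c_i=0$ otherwise. Set

$$
J_{1,s}=\theta_{2s}[1]\quad(s\le c_1),\qquad
J_{i,s}=\theta_{N+1-2(c_i-s)}[i]\quad(i\in R,\ s<c_i).
$$

For each remaining line $i\ge2$, let $J_{i,0}$ be a variable of its own among the entries of $\theta_0,\dots,\theta_{N-1}$. It must differ from $\theta_{N-1}[1]$, from the forms just listed, and from the shifts $J^+_{i,s}$ with $s<c_i$.

Altogether this uses $2c+m-1-2|R|$ of the $Np-1$ available variables. If $|R|=p-1$, there are enough by (14). If $|R|=c$, there are enough because $Np\ge\max\{2p,\,2(m-p)\}\ge m$. Again, (12) holds.

In addition, add $\theta[1]\,x[0,N+1]$ to $x^+[0,N+1]$. In (13), this adds $\theta_N[1]\,y_N$ to $y_{N+1}$ and changes $y_N$ only by terms of order at least two in the schedule.

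*The equations.* Consider two schedules with common $\theta_0,\dots,\theta_{N-1}$ and with $\theta_N=\theta'$ or $\theta_N=\theta''$. Let $\mathcal P'$ and $\mathcal P''$ be their matrices $\mathcal P(0,N+1)$. Require that $z'^\top\mathcal P'$ and $z''^\top\mathcal P''$ vanish on the inputs of steps $1,\dots,N$ and agree on the input of step $0$.

These equations hold at $z'=z''=e$, $\theta_0=\dots=\theta_{N-1}=\theta'=0$, and $\theta''=\tau e_1$, where $\tau\neq0$ is small.

A vector orthogonal to the range of the Jacobian is a pair of input sequences $u',u''$ with $u'_0=u''_0$ for which $z'^\top\mathcal P'u'-z''^\top\mathcal P''u''$ is stationary. Varying $z'$ and $z''$ gives $\mathcal P'u'=\mathcal P''u''=0$. Hence $u'_s[i]=u''_s[i]=0$ for $i\ge1$ and $s>c_i$. Varying the parameters gives the identity of linear forms

$$
\sum_{i\ge1,\ s<c_i}\Bigl(J^+_{i,s}\big|_{\theta_N=\theta'}\,u'_{s+1}[i]-J^+_{i,s}\big|_{\theta_N=\theta''}\,u''_{s+1}[i]\Bigr)
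=\tau\sum_{i\ge1,\ s\le c_i}J_{i,s}\,u''_s[i].
$$

The variables on the right are distinct and do not occur on the left. So $u''_s[i]=0$ for $s\le c_i$, except possibly when $i\in R$ and $s=c_i$. In that case, the separate variables $\theta'[i]$ and $\theta''[i]$ give $u'_{c_i}[i]=u''_{c_i}[i]=0$.

The remaining variables give $u'_{s+1}[i]=u''_{s+1}[i]$. Thus all inputs of the lines $i\ge1$ vanish. Then $\mathcal P'u'=\mathcal P''u''=0$ forces those of line $0$ to vanish too. The Jacobian is onto.

*The conflict.* For the test system, $\mathcal P'$ and $\mathcal P''$ have rank $n$. So $T\le N+1$ on both schedules, also for nearby systems and their solutions.

Let $x_0$ be the unit vector at position $[0,1]$. A controller with preview $N$ uses the same $u_0$ on both schedules. By the equations, $z''^\top x''_{N+1}-z'^\top x'_{N+1}$ is then independent of all inputs. It equals $\tau$ for the test system and is nonzero nearby. Hence at least one of the two states at time $N+1$ is nonzero. $\square$

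**Remark 14 (rate bounds).** The schedules in Theorem 11(a), (b) and Theorem 13 can be taken arbitrarily close to a constant one. These results therefore remain valid under any positive bound on $\|\theta_{k+1}-\theta_k\|$, with open sets that depend on the bound.

## VI. Example

Let $n=3$, $m=2$, $p=1$, and $\Theta=[-1,1]$, with

$$
A(\theta)=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad
B(\theta)=\begin{bmatrix}1&0\\0&\theta-1\\0&\theta+1\end{bmatrix},\quad
\mathcal P(0,2)=\begin{bmatrix}0&0&1&0\\1&0&0&\theta_1-1\\0&\theta_0-1&0&\theta_1+1\end{bmatrix}.
$$

Every frozen system is controllable in two steps. The rank drops exactly at $(\theta_0,\theta_1)=(1,-1)$, where $x_0=e_1$ needs three steps. The first input alone makes every window of length three controllable, so $M(S,\Theta)=3=M^\star$.

Two consecutive windows of length two cannot both equal $(1,-1)$. Hence (7) holds, and the rule with $N=2=N^\star$ is time-optimal.

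Table I evaluates (3) for some larger dimensions. For all $p<m$, the preview satisfies $N^\star\le\lceil2n/(m+1)\rceil+1$, even when the horizon is $n$.

**Table I. Generic bounds on horizon and preview.**

| $n$ | $m$ | $p$ | $\lceil n/m\rceil$ | $N^\star$ | $M^\star$ |
|---|---|---|---|---|---|
| 12 | 4 | 1 | 3 | 4 | 4 |
| 12 | 4 | 3 | 3 | 6 | 12 |
| 30 | 3 | 1 | 10 | 12 | 15 |
| 30 | 10 | 9 | 3 | 7 | 30 |

## VII. Conclusion

For almost every affine LPV model with fewer parameters than inputs, the deadbeat policy of DRMPC can be dimensioned from $n$, $m$, and $p$ alone. A horizon of $M^\star$ steps serves all schedules, and $N^\star$ previewed values allow deadbeat control that is as fast as with complete knowledge of the future. The first bound is exact, and the second is exact for the receding-horizon rule.

The results concern the unconstrained nominal model and do not address recursive feasibility of the surrounding MPC. Structured models, such as those with a constant input matrix, may lie in the exceptional set. Two questions are not settled here. One is whether another controller can be generically time-optimal with preview $N^\star-1$. The other is how short the preview may be if the origin only has to be reached in bounded time.
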